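\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\KL}{KL}

\title{How Few Samples per Domain Suffice?\\ The Minimax Scaling Law for Learning Across Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $E$ domains each supply $N$ samples, and that each has its own Bayes classifier, with margin $m$, in a class of dimension $d$. A recent bound asserts that the average excess loss is at most of order $(EN)^{-1/2}+d/(mN)$, up to a logarithm, and its second term has been interpreted as an irreducible per-domain requirement. We show that this bound omits an approximation error and that, once the error is restored, the irreducible term can be removed. Our main result determines the optimal rate against the best of all classifiers, when the domains share an input distribution and each has its own unknown rate of label noise. For $m\le1/4$, up to logarithmic factors and uniformly in all four parameters, the rate is
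\[
\frac1{\sqrt{EN}}+\min\left\{\frac{d}{mN},\ \frac{\sqrt{d/N}}{E^{1/4}},\ \Big(\frac{d}{EN}\Big)^{\frac{d+1}{4d+2}}\right\},
\]
where $d$ is the exponent of the growth function. One learner attains it without knowing the margin, and the lower bound applies to every learner. Thus the proposed intercept is a plateau, followed by an inverse square-root law and then a second inverse linear law. For randomly drawn domains, about $d\sqrt E$ samples per domain are necessary and sufficient to match the rate obtained with infinitely many.
\end{abstract}

\section{Introduction}

For a single distribution, the number of samples needed for classification is well understood. It is governed by the VC dimension \citep{vc} and by the margin of the label noise \citep{mn}. In domain generalization (DG), a dataset has two sizes: the number $E$ of training domains and the number $N$ of samples in each. Much of the theory concerns $E$ and takes $N$ to be large \citep{wwz,dhs}. Anyone who collects data also needs to know how one size can be traded for the other.

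\citet{zheng} studied this question when every domain has its own Bayes classifier in a class of VC dimension $d$, under a margin condition with constant $m\ge\sqrt{d/N}$. The main theorem of that paper states that, with probability $1-\delta$, the pooled empirical risk minimizer (ERM) has average empirical excess loss at most
\begin{align}\label{eq:source}
\sqrt{\frac{2\ln(1/\delta)}{EN}}+C\,\frac{d\,(1+\ln(Nm^2/d))}{mN}.
\end{align}
From it comes a scaling law for accuracy $\epsilon$, roughly $N\gtrsim1/(\epsilon^2E)+d/(m\epsilon)$, whose intercept does not decrease with $E$. Two issues remain. First, a single classifier cannot agree with several conflicting Bayes classifiers, so \eqref{eq:source} cannot hold without an approximation term. Second, an upper bound does not show that the intercept is necessary.

We address both issues. In the model where we obtain matching bounds, the proposed law is sufficient and necessary, up to logarithms, as long as $E\le(m/\epsilon)^2$. Beyond that point the requirement falls polynomially in $E$, down to one sample per domain. Our contributions are the following.
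\begin{itemize}
\item Under the assumptions of \citet{zheng}, we give a counterexample to \eqref{eq:source} and a corrected bound for pooled ERM. It covers both empirical and expected loss, and its estimation error depends on $E$ and $N$ only through $EN$ (Theorem~\ref{thm:pool}).
\item Our main result concerns the stronger benchmark of all classifiers. We construct a learner that replaces $d/(mN)$ by the minimum of three terms, two of which vanish as $E\to\infty$ (Theorem~\ref{thm:upper}). For domains with a common input distribution and domain-wise constant noise rates, we prove that every term is optimal up to logarithms (Theorem~\ref{thm:lower}). For other domains the bound has an additional misspecification term, and some such term is unavoidable.
\item We determine the corresponding rate on an unseen random domain (Theorem~\ref{thm:gen}). It shows that ``sufficiently many samples per domain'' means $N\approx d\sqrt E$.
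\end{itemize}

\section{Theoretical Results}

\subsection{Preliminaries}

Let $P_1,\dots,P_E$ be distributions on $\cX\times\{-1,+1\}$. The training set $D$ contains $N$ pairs from each $P_i$, all independent, and we put $n=EN$. Domain $i$ has input marginal $\mu_i$, regression function $g_i(x)=\EE_{P_i}[Y\mid X=x]$, and a Bayes classifier $s_i$, so that $s_ig_i=|g_i|$. We use the zero-one loss. For a classifier $F:\cX\to\{-1,+1\}$, define
\[
\ell_i(F)=P_i(F(X)\ne Y)-P_i(s_i(X)\ne Y)=\int|g_i|\one\{F\ne s_i\}\,d\mu_i,\qquad L(F)=\frac1E\sum_{i=1}^E\ell_i(F).
\]
Replacing each $P_i$ by its empirical distribution in the first expression gives $\hat L(F)$, the quantity bounded in \eqref{eq:source}.

Let $\cH$ be a class of classifiers, taken countable for measurability. Let $G(K)$ be the largest number of labelings that $\cH$ induces on $K$ points.

\begin{assumption}\label{as:main}
There are an integer $d\ge1$ and a number $m\in(0,1]$ such that
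\begin{itemize}
\item[(i)] $G(K)\le(4K/d)^d$ for every integer $K\ge d$;
\item[(ii)] for every $i$, we have $s_i\in\cH$ and $\ell_i(h)\ge m\,\mu_i(h\ne s_i)$ for all $h\in\cH$.
\end{itemize}
\end{assumption}

By Sauer's lemma, (i) holds for every class of VC dimension at most $d$. Conversely, (i) implies that the VC dimension is at most $4d$, and that $G(K)\le(4K)^d$ for all $K\ge1$. Part (ii) is the margin condition of \citet{zheng}. We do not require $m\ge\sqrt{d/N}$.

There are two natural benchmarks,
\[
\Delta=\inf_{h\in\cH}L(h)\qquad\text{and}\qquad\Delta_*=\inf_{F\text{ measurable}}L(F)\le\Delta .
\]
Let $\mu$ and $g$ be the input marginal and the regression function of $\bar P=E^{-1}\sum_iP_i$. Since $L$ differs from the error under $\bar P$ by a constant, the \emph{regret} of $F$ is
\begin{align}\label{eq:regret}
R(F):=L(F)-\Delta_*=\int(-gF)_+\,d\mu=\tfrac12\big(\|g\|_1-\langle g,F\rangle\big).
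\end{align}
Norms and inner products are taken with respect to $\mu$. We set $\sign0=+1$ and $t=\ln(e/\delta)$ for $\delta\in(0,1)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. In lower bounds we use that two laws on $\{-1,+1\}$ with means $z,z'$ satisfy
\begin{align}\label{eq:chi}
\KL\le\chi^2=\frac{(z-z')^2}{1-z'^2}.
\end{align}
By Pinsker's inequality, any test between two equally likely laws with $\KL\le4/7$ errs with probability at least $1/5$.

\subsection{Bounds}

We first explain why \eqref{eq:source} needs a correction. Let $\cX$ be a single point, let $\cH$ contain both constants, and let $E=2$, with $Y=+1$ under $P_1$ and $Y=-1$ under $P_2$. The margin condition holds for every $m\le1$. Every classifier has $\hat L=L=1/2$, whereas \eqref{eq:source} tends to zero as $N\to\infty$. The proof in \citet{zheng} bounds the minimum of the pooled empirical loss by the average of the domain-wise minima, and that inequality holds in the opposite direction. The following statement is valid.

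\begin{theorem}\label{thm:pool}
Under Assumption~\ref{as:main}, let $\hat h\in\arg\min_{h\in\cH}\hat L(h)$. With probability at least $1-\delta$,
\[
\max\{L(\hat h),\hat L(\hat h)\}\le\Delta+C\big(\sqrt{\Delta\omega}+\omega\big),\qquad\omega=\frac{d\ln(e+ENm^2/d)+t}{mEN}.
\]
\end{theorem}

\begin{proof}
Fix $h_0\in\cH$ and put $L_0=L(h_0)$. The triangle inequality and Assumption~\ref{as:main}(ii) give $\mu(h\ne h_0)\le(L(h)+L_0)/m$ for all $h\in\cH$. Let $\alpha=\min\{1/2,\sqrt{\omega/L_0}\}$. Apply Lemma~\ref{lem:offset} to all $n$ pairs with $\gamma=\alpha m$, and use Markov's inequality. Since $\hat L(\hat h)\le\hat L(h_0)$, with probability at least $1-\delta/2$,
\[
L(\hat h)-L_0\le\alpha\big(L(\hat h)+L_0\big)+C\omega/\alpha .
\]
Hence $L(\hat h)\le L_0+4\alpha L_0+C\omega/\alpha\le L_0+C(\sqrt{L_0\omega}+\omega)$.

Next, $\hat L(h_0)$ is an average of $n$ independent variables in $[-1,1]$, with average mean $L_0$ and average second moment at most $L_0/m$. Bernstein's inequality gives the same bound for $\hat L(h_0)$, and hence for $\hat L(\hat h)$, with probability at least $1-\delta/2$. Finally, let $L_0$ decrease to $\Delta$. The events on which the resulting bounds hold are nested, so their intersection has probability at least $1-\delta$.
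\end{proof}

\noindent\textbf{Remarks}. (a) The estimation error vanishes as $E\to\infty$, even for $N=1$. The proof is a standard localization argument. For pooling with a shared optimal classifier, see \citet{hk}.

(b) The term $\sqrt{\Delta\omega}$ is necessary up to its logarithm. Let $E$ be even, $m\le1/4$ and $d/(mn)\le\Delta_0\le m$. Put $p=\Delta_0/m$ and $\varepsilon=\frac14\sqrt{d/(np)}\le m$. Give mass $p/d$ to each of $d$ shattered points, and the remaining mass to a point where all labels and hypotheses equal $+1$. On the shattered points let $g_i(x)=\pm2m+\varepsilon\theta_x$, with each sign used by half of the domains and with independent uniform signs $\theta_x$. Then $\Delta=\Delta_*\le\Delta_0$. By \eqref{eq:chi}, flipping one $\theta_x$ changes the law of $D$ by at most $4/7$ in $\KL$. Every learner therefore has expected regret at least $p\varepsilon/5=\frac1{20}\sqrt{\Delta_0d/(mn)}$.

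(c) Pooled ERM need not approach $\Delta_*$. Take three equally likely points, let $\cH$ consist of the three classifiers that are positive at exactly one point, and take one noiseless domain for each. Then $\Delta=4/9$ and $\Delta_*=1/3$.

\subsection{Tighter Bounds}

We now replace $\Delta$ by $\Delta_*$, the smallest value that $L$ can take. The two sample sizes then play different roles. The model for which we obtain matching bounds is the following.

\begin{definition}
The domains are \emph{homogeneous} if $\mu_i=\mu$ and $g_i=a_is_i$ for all $i$, where $s_i\in\cH$ and $a_i\in[m,1]$.
\end{definition}

In words, domain $i$ labels by its own rule $s_i$ and flips each label with probability $(1-a_i)/2$. The marginal, the rules and the noise rates are all unknown, and the rules need not be close to one another.

Our upper bound also covers other domains. In general, put
\[
a_i=\int|g_i|\,d\mu_i,\qquad f=\frac1E\sum_{i=1}^Ea_is_i .
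\]
Let $\Lambda\ge1$ be any number satisfying
\begin{align}\label{eq:Lambda}
a_i\max\{\mu_i(h\ne s_i),\,\mu(h\ne s_i)\}\le\Lambda\,\ell_i(h)\qquad\text{for all $i$ and all }h\in\cH,
\end{align}
and define the misspecification term
\[
\lambda=\int\big(|g|-\Lambda f\sign g\big)_+\,d\mu .
\]
For homogeneous domains $g=f$, so we may take $\Lambda=1$, and then $\lambda=0$.

\medskip
\noindent\textbf{The learner}. Split the sample of each domain into three parts, of sizes $N_0$, $N_0$ and $N-2N_0$, where $N_0=\lfloor N/3\rfloor$.
\begin{enumerate}
\item Let $\hat s_i$ be an ERM over $\cH$ on the first part of domain $i$.
\item Let $\hat a_i$ be the mean of $Y\hat s_i(X)$ on the second part, and put $f_0=E^{-1}\sum_i\hat a_i\hat s_i$. If $N\le2$, skip these two steps and put $f_0=0$.
\item For $k\ge0$, define
\[
\cU_k=\Big\{w_0f_0+\sum_{j=1}^kw_jh_j:\ w_j\in\mathbb R,\ h_j\in\cH\Big\},\qquad\pen(k)=C_1\sqrt{\frac{kd\ln(en)}n},
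\]
where $C_1$ is the absolute constant of Lemma~\ref{lem:srm}. Choose $k$ and $u\in\cU_k$ to minimize $\pen(k)$ plus the empirical error of $\sign u$ on the pooled third parts. Output $\hat F=\sign u$.
\end{enumerate}
The first two steps form a weighted vote of the domain-wise ERMs. Averaging reduces the variance of this vote but not its bias, and the bias produces a term of order $d/(mN)$. The third step corrects the bias with a few additional voters fitted to the pooled data. The learner uses none of $m$, $\Lambda$ and $\delta$. For measurability one may restrict the weights to rationals, since the approximation errors below are continuous in the weights.

Put $\kappa=\ln(e+Nm^2/d)$ and
\begin{gather*}
T_1=\frac d{mN},\qquad T_2=\frac{\sqrt{d/N}}{E^{1/4}},\qquad T_3=\Big(\frac d{EN}\Big)^{\frac{d+1}{4d+2}},\\
\Psi=\min\{T_1,T_2,T_3\},\qquad\Psi^+=\min\big\{\kappa T_1,\ \sqrt{\ln(en)}\,T_2,\ \sqrt{\ln(en)}\,T_3\big\}.
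\end{gather*}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:main} and \eqref{eq:Lambda} hold. For all $E,N\ge1$, with probability at least $1-\delta$,
\[
\frac1E\sum_{i=1}^E\ell_i(\hat F)\le\Delta_*+\lambda+C\Lambda^2\left(\sqrt{\frac{\ln(e/\delta)}{EN}}+\Psi^+\right).
\]
In particular, for homogeneous domains, $R(\hat F)\le C(\sqrt{t/n}+\Psi^+)$.
\end{theorem}

\begin{proof}
Since $R\le1$, and all three $T_j$ exceed $1$ when $n<d$, we may assume $n\ge\max\{d,t\}$. We use five events, each with failure probability at most $\delta/5$.

\emph{Reduction to approximation.} Let $u$ be a real function. Wherever $g\sign u<0$ we have $u\sign g\le0$, and so $f\sign g\le|f-u|$. At such points $|g|\le(|g|-\Lambda f\sign g)_++\Lambda|f-u|$. By \eqref{eq:regret}, $R(\sign u)\le\lambda+\Lambda\|f-u\|_1$.

Apply Lemma~\ref{lem:srm} conditionally on the first two parts. On the resulting event, the definition of $\hat F$ gives, for all $k\ge0$ and all $u\in\cU_k$,
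\begin{align}\label{eq:oracle}
R(\hat F)\le\lambda+\Lambda\|f-u\|_1+2\pen(k)+C\sqrt{t/n}.
\end{align}
We exhibit one choice of $u$ for each term of $\Psi^+$.

\emph{The term $T_3$.} Let $k=\lceil(n/d)^{d/(2d+1)}\rceil\le n$. Lemma~\ref{lem:sparse}(ii) gives $u\in\cU_{2k}$ with $\|f-u\|_1\le7\sqrt{\ln(en)}\,T_3$. Also $\pen(2k)\le C\sqrt{\ln(en)}\,T_3$, which proves the bound with $T_3$.

If $N\le2$, then $T_3\le(d/n)^{1/4}\le2T_2$ and $\kappa T_1\ge1/2$, so the theorem follows. Assume from now on that $N\ge3$, so that $N_0\ge N/5$.

\emph{The term $T_1$.} Write $l_i=\ell_i(\hat s_i)$. Given the first parts, $\hat a_i$ has mean $\int g_i\hat s_i\,d\mu_i=a_i-2l_i$. Let $\xi_i=\hat a_i-(a_i-2l_i)$. Then
\begin{align}\label{eq:residual}
f-f_0=\frac1E\sum_ir_i,\qquad r_i:=a_is_i-\hat a_i\hat s_i=a_i(s_i-\hat s_i)+2l_i\hat s_i-\xi_i\hat s_i .
\end{align}
Take $\gamma=\frac12\max\{m,\sqrt{t/n}\}$. Let $U_i$ be the variable of Lemma~\ref{lem:offset} for the first part of domain $i$, with $h_0=s_i$. Since $\hat s_i$ is an ERM,
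\[
l_i\le\gamma\,\mu_i(\hat s_i\ne s_i)+U_i\le\tfrac12l_i+\tfrac12\sqrt{t/n}+U_i .
\]
The $U_i$ are independent. Multiplying their exponential moments and using Markov's inequality gives a second event, on which
\[
\frac1E\sum_iU_i\le C\left(\frac{d\ln(e+N\gamma^2/d)}{\gamma N}+\frac t{\gamma n}\right)\le C\big(\kappa T_1+\sqrt{t/n}\big).
\]
The last step uses that $\gamma\mapsto\gamma^{-1}\ln(e+N\gamma^2/d)$ is decreasing. The same bound, with another constant, therefore holds for $E^{-1}\sum_il_i$.

Given the first parts, the $\xi_i$ are independent and centered, with variances at most $1/N_0$. Thus $Z=\|E^{-1}\sum_i\xi_i\hat s_i\|_2$ has conditional mean at most $(EN_0)^{-1/2}$. Changing one pair in the second parts changes $Z$ by at most $2/(EN_0)$. McDiarmid's inequality gives a third event, on which $Z\le C\sqrt{t/n}$. By \eqref{eq:Lambda} and \eqref{eq:residual},
\[
\|f-f_0\|_1\le\frac{2\Lambda+2}E\sum_il_i+Z\le C\Lambda\big(\kappa T_1+\sqrt{t/n}\big).
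\]
Taking $u=f_0$ and $k=0$ in \eqref{eq:oracle} proves the bound with $T_1$.

\emph{The term $T_2$.} Here we use that the residuals $r_i$ are small in $L_2$, however small the margin. For each $i$ with $a_i>0$, let $U_i'$ be defined as $U_i$ was, but with $\gamma_i=a_i/(2\Lambda)$. By \eqref{eq:Lambda}, $l_i\le l_i/2+U_i'$, so $a_il_i\le4\Lambda\gamma_iU_i'$. Lemma~\ref{lem:offset} and independence give a fourth event, on which
\[
\frac1E\sum_ia_il_i\le C\Lambda\left(\frac{d\ln(en)}N+\frac tn\right).
\]
By Hoeffding's lemma, each $\xi_i$ is conditionally sub-Gaussian with variance proxy $1/N_0$. Hence $\exp(N_0\xi_i^2/4)$ has conditional mean at most $\sqrt2$. This gives a fifth event, on which $E^{-1}\sum_i\xi_i^2\le C(1/N+t/n)$.

Since $l_i\le a_i$, relations \eqref{eq:Lambda} and \eqref{eq:residual} imply
\[
\|r_i\|_2^2\le12a_i^2\mu(\hat s_i\ne s_i)+12l_i^2+3\xi_i^2\le24\Lambda a_il_i+3\xi_i^2 .
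\]
Let $k=\lceil\sqrt E\rceil$. Each $r_i$ is a linear combination of two members of $\cH$. Lemma~\ref{lem:sparse}(i) therefore gives $u=f_0+k^{-1}\sum_{j\le k}r_{i_j}\in\cU_{2k}$ with
\[
\|f-u\|_2\le\frac{C\Lambda}{\sqrt k}\sqrt{\frac{d\ln(en)}N+\frac tn}\le C\Lambda\big(\sqrt{\ln(en)}\,T_2+\sqrt{t/n}\big).
\]
Finally, $\pen(2k)\le C\sqrt{\ln(en)}\,T_2$, and \eqref{eq:oracle} proves the bound with $T_2$.
\end{proof}

\noindent\textbf{Remarks}. (a) For homogeneous domains, keeping only $\kappa T_1$ gives the right-hand side of \eqref{eq:source} up to a constant, now as a bound on the population regret. The other two terms improve on it polynomially. For example, if $d$ and $m$ are fixed and $E=N^4$, then $T_1$ has order $N^{-1}$ and $T_2$ has order $N^{-3/2}$.

(b) Some instance-dependent noise also has $\lambda=0$. Suppose that $\mu_i=\mu$ and $g_i(x)=b_iw(x)s_i(x)$, with $b_i>0$ and an arbitrary unknown $w:\cX\to[1/\Lambda,1]$. Then \eqref{eq:Lambda} holds and $g=wf/\!\int w\,d\mu$, so $\lambda=0$.

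(c) Under Assumption~\ref{as:main}, condition \eqref{eq:Lambda} holds with $\Lambda=B/m$ whenever $\mu\le B\mu_i$ for all $i$.

\medskip
We next show that no term can be improved by more than logarithms. Define the minimax regret
\[
\mathfrak M=\sup_{\cH}\ \inf_{F}\ \sup_{P_1,\dots,P_E}\EE R(F).
\]
Here $\cH$ ranges over classes satisfying Assumption~\ref{as:main}(i), $F$ ranges over all learners, possibly randomized or improper, and the domains are homogeneous.

\begin{theorem}\label{thm:lower}
Let $E\ge2$, $EN\ge d$ and $0<m\le1/4$. Put $\nu=\min\{d,\lceil\ln n\rceil\}$. Then
\[
c\left(\frac1{\sqrt{EN}}+\frac\Psi\nu\right)\le\mathfrak M\le C\left(\frac1{\sqrt{EN}}+\Psi^+\right).
\]
If $E\le(N/d)^2$, the lower bound holds with $1$ in place of $\nu$.
\end{theorem}

\begin{proof}
The upper bound follows by integrating the tail bound of Theorem~\ref{thm:upper}. For the lower bound it suffices to treat the two summands separately.

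\emph{The first summand.} Let $\cX$ be one point and let $\cH$ contain both constants. Put $E_1=\lceil E/2\rceil$ and $\varepsilon=1/(4\sqrt n)$, and let $\theta$ be a uniform sign. Set $g_i=-\frac12+\theta\varepsilon$ for $i\le E_1$, and $g_i=E_1/(2(E-E_1))\in[\frac12,1]$ otherwise. These domains are homogeneous, and $g=\theta\varepsilon E_1/E$. By \eqref{eq:chi}, the two laws of $D$ have $\KL\le4n\varepsilon^2/(1-\frac9{16})=4/7$. Hence $\mathfrak M\ge\varepsilon/10$.

\emph{The second summand.} Put $b=\lfloor d/\nu\rfloor\ge d/(2\nu)$ and $c_0=10^{-4}$. Lemma~\ref{lem:hard} gives $\mathfrak M\ge a/(8q\sqrt J)$ whenever $a\in[2m,\frac12]$, $q\ge4$ is a power of two, and $J$ is an integer with
\begin{align}\label{eq:conditions}
1\le J\le q^{\nu-1},\qquad\beta:=\frac{a^2N}{qb}\le c_0,\qquad E\beta\le c_0q^2J^2 .
\end{align}

Suppose first that $E\le(N/b)^2$. Take $J=1$ and $a=\max\{2m,\frac12\sqrt{b/N}E^{1/4}\}\le\frac12$. Let $q$ be the least power of two that is at least $a^2N/(c_0b)$. Since $a^2N/b\ge\sqrt E/4$, we have $q\ge4\sqrt E$, so \eqref{eq:conditions} holds. Therefore
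\[
\mathfrak M\ge\frac{cb}{aN}\ge c\min\left\{\frac b{mN},\frac{\sqrt{b/N}}{E^{1/4}}\right\}\ge\frac{c\Psi}\nu .
\]
If $E\le(N/d)^2$, the same argument applies with $(1,d)$ in place of $(\nu,b)$.

Suppose now that $E>(N/b)^2$. Put
\[
x=N/b,\qquad y=n/b,\qquad Q=\max\{x,y^{1/(2\nu+1)}\}.
\]
We have $y\ge1$ and $y>x^3$, so $1\le Q\le y^{1/3}$. Take $a=\frac12$, let $q$ be the least power of two that is at least $Q/c_0$, and let $J=\lceil\sqrt{y/(c_0q^3)}\rceil$. Since $q^{2\nu+1}\ge y/c_0$, we have $J\le q^{\nu-1}$. Moreover $\beta\le x/q\le c_0$ and $E\beta\le y/q\le c_0q^2J^2$. Thus \eqref{eq:conditions} holds. Using $q\le2Q/c_0$ and $J\le2\sqrt{y/Q^3}$, we obtain
\[
\mathfrak M\ge c\,(Qy)^{-1/4}=c\min\left\{\frac{\sqrt{b/N}}{E^{1/4}},\ y^{-\frac{\nu+1}{4\nu+2}}\right\}.
\]
The first entry is at least $cT_2/\nu$. If $\nu=d$, then $y=n$ and the second entry is at least $T_3/\nu$. If $\nu<d$, then $\nu\ge\ln n$, so $y^{1/(2\nu+1)}\le\sqrt e$. The second entry is then at least $c(b/n)^{1/4}\ge cT_3/\nu$.
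\end{proof}

Theorem~\ref{thm:lower} yields a criterion that is both sufficient and necessary. For $\epsilon\in(0,1)$, let
\begin{align}\label{eq:law}
N^*=\frac1{\epsilon^2E}+d\cdot\min\left\{\frac1{m\epsilon},\ \frac1{\epsilon^2\sqrt E},\ \frac1{\epsilon^{(4d+2)/(d+1)}E}\right\}.
\end{align}
If $N\ge N^*$, then $n^{-1/2}$ and $\Psi$ are both at most $\epsilon$, so $\mathfrak M\le C\epsilon\ln(en)$. If $N\le N^*/2$, one of them is at least $\epsilon$, so $\mathfrak M\ge c\epsilon/\ln(en)$. Comparing the terms in \eqref{eq:law} gives, for $\epsilon\le m$, the following four ranges.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Number of domains & Order of $N^*$ & Dependence on $E$\\
\hline
$E\le m/(d\epsilon)$ & $1/(\epsilon^2E)$ & inverse linear\\
$m/(d\epsilon)\le E\le(m/\epsilon)^2$ & $d/(m\epsilon)$ & plateau\\
$(m/\epsilon)^2\le E\le\epsilon^{-4d/(d+1)}$ & $d/(\epsilon^2\sqrt E)$ & inverse square root\\
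$E\ge\epsilon^{-4d/(d+1)}$ & $d\,\epsilon^{-(4d+2)/(d+1)}/E$ & inverse linear\\
\hline
\end{tabular}
\end{center}
The first two rows form the law proposed by \citet{zheng}. The last two lie below its intercept.

We now turn to unseen domains. An \emph{environment} consists of a marginal $\mu$ and a distribution $\Pi$ on pairs $(a,s)\in[m,1]\times\cH$. Each pair defines the domain with marginal $\mu$ and regression function $as$. The $E$ training domains and the target domain are drawn independently from $\Pi$. Let $R_\Pi(F)$ be the error of $F$ averaged over the target domain, minus the infimum of this average over all classifiers. Define $\mathfrak M_{\rm DG}$ as $\mathfrak M$ was defined, with $R_\Pi$ in place of $R$ and with a supremum over environments.

\begin{theorem}[Generalization Bound]\label{thm:gen}
Under Assumption~\ref{as:main}(i), in every environment, with probability at least $1-2\delta$,
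\[
R_\Pi(\hat F)\le C\left(\sqrt{\frac{\ln(e/\delta)}E}+\Psi^+\right).
\]
Under the conditions of Theorem~\ref{thm:lower},
\[
c\big(E^{-1/2}+\Psi/\nu\big)\le\mathfrak M_{\rm DG}\le C\big(E^{-1/2}+\Psi^+\big).
\]
\end{theorem}

\begin{proof}
Let $g_\Pi=\EE_\Pi[as]$. As in \eqref{eq:regret},
\[
R_\Pi(F)=\int(-g_\Pi F)_+\,d\mu\le R(F)+\|g-g_\Pi\|_2 .
\]
The function $g$ averages $E$ independent functions that are bounded by one and have mean $g_\Pi$. Hence $\EE\|g-g_\Pi\|_2\le E^{-1/2}$, and McDiarmid's inequality gives $\|g-g_\Pi\|_2\le C\sqrt{t/E}$ with probability at least $1-\delta$. Apply Theorem~\ref{thm:upper} conditionally on the training domains. This proves the first bound, and integration gives the upper bound on $\mathfrak M_{\rm DG}$.

Lemma~\ref{lem:hard} also applies to $\mathfrak M_{\rm DG}$, so the parameter choices in the preceding proof give $\mathfrak M_{\rm DG}\ge c\Psi/\nu$. For the other summand, take one input point, a uniform sign $\theta$, and $\varepsilon=1/(4\sqrt E)$. Let each domain have a deterministic label, whose mean under $\Pi$ is $\theta\varepsilon$. The data amount to $E$ independent signs. By \eqref{eq:chi} their two laws have $\KL\le4/15$, so $\mathfrak M_{\rm DG}\ge\varepsilon/5$.
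\end{proof}

\noindent\textbf{Remarks}. (a) With infinitely many samples per domain the minimax rate is $E^{-1/2}$. By the term $T_2$, this rate is already attained when $N\ge d\sqrt E\,\ln(en)$, whatever the margin.

(b) Conversely, under the conditions of Theorem~\ref{thm:lower}, let $N=\alpha d\sqrt E$ with $\alpha\le1$. Then $T_1\ge\alpha^{-1}E^{-1/2}$, $T_2=\alpha^{-1/2}E^{-1/2}$, and $T_3\ge(d/n)^{1/3}=\alpha^{-1/3}E^{-1/2}$. A rate of order $E^{-1/2}$ therefore forces $N\gtrsim d\sqrt E/\nu^3$. Up to logarithms, $d\sqrt E$ is the threshold at which a finite sample is as good as an infinite one.

\subsection{Discussion}

\noindent\textbf{(1) The term $\lambda$}. Assumption~\ref{as:main} alone allows no uniform rate of convergence to $\Delta_*$. Let $E$ be even, let $\cH$ consist of the two constants, and let $\mu$ be uniform on $2n$ points. Put $g_i(x)=\pm\frac34+\frac14\theta_x$, with each sign used by half of the domains and with independent uniform signs $\theta_x$. Assumption~\ref{as:main} holds with $d=1$ and $m=\frac12$, and \eqref{eq:Lambda} holds with $\Lambda=2$. However, $g(x)=\theta_x/4$ and at least half of the points are unobserved. Every learner thus has expected regret at least $1/16$. One must either weaken the benchmark, as in Theorem~\ref{thm:pool}, or account for misspecification, as in Theorem~\ref{thm:upper}.

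\medskip
\noindent\textbf{(2) The exponent $1/4$}. Up to logarithms, each domain-wise fit leaves a residual of norm $\sqrt{d/N}$. The average of the $E$ residuals can be approximated by $k$ of them with error $\sqrt{d/(Nk)}$. Fitting that many voters to the pooled data costs $\sqrt{kd/(EN)}$. The two errors balance at $k=\sqrt E$, where both equal $T_2$.

\medskip
\noindent\textbf{(3) The dimension}. Our upper bounds apply to every class of VC dimension $d$. The classes in the lower bounds satisfy Assumption~\ref{as:main}(i) and have VC dimension at most $d+1$. If one classifies by VC dimension $d\ge2$ instead, the lower bounds hold with $d-1$ in place of $d$. This changes $T_1$ and $T_2$ only by constants, but leaves a gap in the exponent of $T_3$.

\medskip
\noindent\textbf{(4) Limitations}. The bounds match only up to logarithms. The lower bounds are worst-case over classes and require $m\le1/4$, so we have not determined the rate when every domain is known to be nearly noiseless. We treat the zero-one loss and equal sample sizes, and we make no claim of computational efficiency.

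\section{Related Works}

\noindent\textbf{Theoretical Bounds}: The question and the setting are due to \citet{zheng}, whose Bernstein-type refinement keeps the same term $d/(mN)$. Multi-source bounds with approximation terms appear in \citet{bd}, and randomly drawn domains in \citet{baxter} and \citet{bls}. \citet{wwz} and \citet{dhs} study how many domains are needed. \citet{dgh} bound the total number of samples when one hypothesis has small error on all sources. \citet{wbyx} give Rademacher bounds under covariate shift, which retain a term of order $N^{-1/2}$. \citet{hk} and \citet{hsj} treat noisy sources with a shared optimal classifier. \citet{dq} allow different labeling functions and output one classifier per source. \citet{zhu} compare Bayes risks when the optimal classifier varies across domains, and our benchmark corresponds to their pooled Bayes risk. To our knowledge, the joint minimax dependence on $E$ and $N$ for this benchmark has not been determined before.

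The closest analogues are phase transitions for the mean of smooth random curves \citep{cy,hms}. There the risk has a between-subject term and one nonparametric term. Our rate has two further regimes, $T_1$ and $T_2$, because each $s_i$ lies in a much smaller class than the average $f$.

\medskip
\noindent\textbf{Learning Methods}: Errors of the form $(EN)^{-1/2}+N^{-1}$ are familiar from averaging parametric estimators \citep{zdw,rn}. The last step of our learner is structural risk minimization. Its analysis uses the sampling argument of Maurey \citep{pisier} and its refinement by \citet{makovoz}. The exponent in $T_3$ is the classical one for convex hulls of VC classes, known from work on boosting \citep{blv}. The new ingredients are the sparse correction of the domain-wise fits, which gives $T_2$, and a lower bound that accounts for the grouping of samples into domains. The latter combines the chi-square method for mixtures \citep{is} with hyperplanes over finite fields, whose small VC dimension and near-orthogonality were also used by \citet{amy}.

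\section{Conclusion}

We have determined, up to logarithms, how many samples per domain are needed to learn the best common classifier for homogeneous noisy domains with different Bayes classifiers. The requirement $d/(m\epsilon)$ is necessary until the number of domains reaches about $(m/\epsilon)^2$, and it decreases afterwards. For a fixed number of random domains, additional samples stop improving the minimax rate at about $d\sqrt E$ per domain. The exact logarithms and the noiseless case remain open.

\appendix
\section{Lemmas}

The first lemma is a relative deviation bound for independent, non-identically distributed pairs. Its proof uses the shifted symmetrization found, for example, in \citet{zh}.

\begin{lemma}\label{lem:offset}
Let $\cH$ satisfy Assumption~\ref{as:main}(i), and fix $h_0\in\cH$ and $\gamma\in(0,1]$. Let $Z_j=(X_j,Y_j)$, $j\le K$, be independent, with average law $P$ and empirical law $P_K$. Put $\phi_h(x,y)=\one\{h(x)\ne y\}-\one\{h_0(x)\ne y\}$ and
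\[
U=\sup_{h\in\cH}\big\{(P-P_K)\phi_h-\gamma P|\phi_h|\big\}.
\]
Then $\EE\exp(c\gamma KU)\le e^{3B}$, where $B=d\ln(e+K\gamma^2/d)$.
\end{lemma}

\begin{proof}
Let $\psi_h=\phi_h-\frac\gamma2|\phi_h|$. The expression in braces equals $(P-P_K)\psi_h-\frac\gamma2(P+P_K)|\phi_h|$. Introduce an independent copy of the sample, apply Jensen's inequality, and swap corresponding pairs using independent uniform signs $\varepsilon_j$. Separating the two samples by convexity gives, for $\eta>0$,
\[
\EE e^{\eta KU}\le\EE e^{2\eta V},\qquad V=\sup_h\sum_{j\in S_h}\big(c_j\varepsilon_j-\gamma/2\big).
\]
Here $S_h=\{j:h(X_j)\ne h_0(X_j)\}$ and $c_j=Y_jh_0(X_j)-\gamma/2$, so $|c_j|\le3/2$.

Condition on the sample and let $W_k=\sup_{|S_h|\le k}\sum_{j\in S_h}c_j\varepsilon_j$. The sets $S_h$ include the empty set and have VC dimension at most $4d$. By \citet{haussler}, their indicator vectors have Euclidean covering number at most $(CK/\rho^2)^{4d}$ at radius $\rho\le\sqrt K$. The tail form of Dudley's inequality \citep[Theorem 8.1.6]{vershynin} then gives, for $k>0$ and $v\ge0$,
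\[
\Pr\Big(W_k>C\sqrt{k\,(d\ln(e+K/k)+v)}\Big)\le2e^{-v}.
\]
Fix $v\ge0$ and let $k_l=2^lA(B+v)/\gamma^2$ for $l\ge0$, where $A\ge1$ is a large absolute constant. Then $d\ln(e+K/k_l)\le B$ and $B+v+l\le2^l(B+v)$. Apply the last display with $k_l$ and $v+l$. With probability at least $1-4e^{-v}$, we get $W_{k_l}\le C\gamma k_l/\sqrt A\le\gamma k_l/4$ for all $l$.

On this event, sets with $k_{l-1}<|S_h|\le k_l$ contribute at most zero to the supremum defining $V$. Hence $V\le\gamma k_0/4$. We have shown that $\Pr(4\gamma V/A>B+v)\le4e^{-v}$. Integration gives $\EE e^{2\gamma V/A}\le5e^{B/2}\le e^{3B}$, since $B\ge1$. Take $\eta=\gamma/A$.
\end{proof}

\begin{lemma}\label{lem:srm}
There is an absolute constant $C_1$ with the following property. Let $\cH$ satisfy Assumption~\ref{as:main}(i), fix $f_0$, and take between $n/3$ and $n$ independent pairs with average law $\bar P$. With probability at least $1-\delta/5$, for all $k\ge0$ and $u\in\cU_k$, the empirical error of $\sign u$ differs from its error under $\bar P$ by at most
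\[
C_1\sqrt{kd\ln(en)/n}+C\sqrt{t/n}.
\]
\end{lemma}

\begin{proof}
On at most $n$ points, $(h_1,\dots,h_k)$ has at most $(4n)^{kd}$ restrictions. For each of them, the weights produce at most $(n+1)^{k+1}$ labelings, because homogeneous halfspaces in $\mathbb R^{k+1}$ have VC dimension $k+1$. For $k=0$ there are at most three classifiers. The logarithm of the number of labelings is therefore at most $C(1+kd\ln(en))$.

Symmetrization and the sub-Gaussian maximal inequality bound the expected largest deviation over $\cU_k$ by $C\sqrt{(1+kd\ln(en))/n}$. McDiarmid's inequality, at failure probability $2^{-k-1}\delta/5$, adds $C\sqrt{(k+t)/n}$. These steps require only independence. A union bound over $k$ completes the proof.
\end{proof}

\begin{lemma}[Sparse approximation, after Maurey and Makovoz]\label{lem:sparse}
Let $k\ge1$ be an integer.
\begin{itemize}
\item[(i)] For any $r_1,\dots,r_E\in L_2(\mu)$, there are indices $i_1,\dots,i_k$ with
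\[
\Big\|\frac1E\sum_ir_i-\frac1k\sum_jr_{i_j}\Big\|_2^2\le\frac1{kE}\sum_i\|r_i\|_2^2 .
\]
\item[(ii)] Let $\cH$ satisfy Assumption~\ref{as:main}(i), and let $f=E^{-1}\sum_ia_is_i$ with $s_i\in\cH$ and $|a_i|\le1$. Some linear combination $u$ of at most $2k$ members of $\cH$ satisfies $\|f-u\|_2\le7\sqrt{\ln(ek)}\,k^{-(d+1)/(2d)}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), draw the indices independently and uniformly. The inequality then holds in expectation, and hence for some choice.

For (ii), let $\rho=12\ln(ek)k^{-1/d}$. We claim that $\cH$ has no $k+1$ members whose pairwise disagreement probabilities all exceed $\rho$. This is clear if $\rho\ge1$. Otherwise, suppose that such members exist, and draw $K=\max\{d,\lceil2\ln(k+1)/\rho\rceil\}$ points from $\mu$. Since $\binom{k+1}2e^{-\rho K}<1$, the points separate all pairs with positive probability. As $K/d\le3\ln(ek)/\rho$, we get $k+1\le G(K)\le(12\ln(ek)/\rho)^d=k$, a contradiction.

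A maximal separated set thus has at most $k$ elements, and each $s_i$ has an element $s_i'$ of this set with $\mu(s_i\ne s_i')\le\rho$. Apply (i) to $r_i=a_i(s_i-s_i')$, and let $u=E^{-1}\sum_ia_is_i'+k^{-1}\sum_jr_{i_j}$. This function involves at most $2k$ members of $\cH$, and $\|f-u\|_2^2\le4\rho/k$.
\end{proof}

\begin{lemma}[A family of hard problems]\label{lem:hard}
Let $E\ge2$, $a\in[2m,\frac12]$ and $c_0=10^{-4}$. Let $\nu,b,J$ be positive integers with $\nu b\le d$, and let $q\ge4$ be a power of two. If \eqref{eq:conditions} holds, then both $\mathfrak M$ and $\mathfrak M_{\rm DG}$ are at least $\sigma/8$, where $\sigma=a/(q\sqrt J)$.
\end{lemma}

\begin{proof}
Put $M=qJ$, so that $\sigma^2=a^2/(qM)$.

\emph{The class.} Let $\mu$ be uniform on $\cX=[b]\times\mathbb F_q^{\nu-1}\times\mathbb F_q$. We call the first coordinate the block. Fix a set of $J$ slopes in $\mathbb F_q^{\nu-1}$. For each block $j$, each of these slopes $v$, and each $w\in\mathbb F_q$, consider the hyperplane
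\[
A=\{(j,x,v\cdot x+w):x\in\mathbb F_q^{\nu-1}\}.
\]
Each block contains $M$ hyperplanes. For a tuple $\mathbf A=(A_1,\dots,A_b)$ with one hyperplane per block, let $s_{\mathbf A}$ equal $+1$ on $\bigcup_jA_j$ and $-1$ elsewhere. Let $\cH$ consist of all $s_{\mathbf A}$ and the constant $+1$.

The hyperplanes of one block cannot shatter $\nu+1$ points. If they did, requiring passage through the first $0,1,\dots,\nu+1$ points would give a strictly decreasing chain of $\nu+2$ nonempty affine subspaces of the parameter space $\mathbb F_q^\nu$. Hence the $s_{\mathbf A}$ form a class of VC dimension at most $\nu b\le d$. By Sauer's lemma, $G(K)\le(eK/d)^d+1\le(4K/d)^d$ for $K\ge d$.

For a hyperplane $A$ in block $j$, put $\psi_A=\one_A-q^{-1}\one_{\text{block }j}$. Each hyperplane has mass $1/(bq)$. Within a block, distinct parallel hyperplanes are disjoint, and nonparallel ones meet in mass $1/(bq^2)$. It follows that $\langle\psi_A,\psi_{A'}\rangle=(\one\{A=A'\}-1/q)/(bq)$ if $A$ and $A'$ have the same block and slope, and that the inner product is zero otherwise. Consequently, for all real coefficients $z_A$,
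\begin{align}\label{eq:gram}
\langle\psi_A,\psi_{A'}\rangle\le\frac{\one\{A=A'\}}{bq},\qquad\Big\|\sum_Az_A\psi_A\Big\|_2^2\le\frac1{bq}\sum_Az_A^2 .
\end{align}
We also have $\sum_A\psi_A=0$ and $as_{\mathbf A}=-\bar a+2a\sum_j\psi_{A_j}$, where $\bar a=a(1-2/q)\in[a/2,a]$.

\emph{The prior.} Split the $q$ hyperplanes of each block and slope into pairs $(A_p^+,A_p^-)$, giving $M/2$ pairs per block. The functions $\phi_p=\one_{A_p^+}-\one_{A_p^-}$ are orthogonal, with $\|\phi_p\|_2^2=2/(bq)$. Draw independent uniform signs $\theta_p$.

Given $\theta$, an \emph{active} domain independently chooses a uniform pair $p$ in each block and takes the hyperplane $A_p^{\theta_p}$. Its regression function is $as_{\mathbf A}$ for the resulting tuple. Different domains choose independently. Then
\[
\EE[as_{\mathbf A}\mid\theta]=-\bar a+u_\theta,\qquad u_\theta=\frac{2a}M\sum_p\theta_p\phi_p .
\]
To bound $\mathfrak M$, let the first $E_1=\lceil E/2\rceil$ domains be active. Give the others the constant regression function $\bar aE_1/(E-E_1)\in[a/2,2a]\subseteq[m,1]$. Every realization is homogeneous. With $\alpha=E_1/E\ge1/2$, we have
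\[
g=\alpha u_\theta+\zeta,\qquad\zeta=\frac1E\sum_{i\le E_1}\big(g_i-\EE[g_i\mid\theta]\big).
\]
Jensen's inequality gives $\EE\|g\|_1\ge\alpha\EE\|u_\theta\|_1$. The output $F$ of a learner depends only on $D$ and on independent randomness, and $\|F\|_2=1$. Thus \eqref{eq:regret} yields
\begin{align}\label{eq:three}
2\,\EE R(F)\ge\alpha\Big(\EE\|u_\theta\|_1-\EE\big\|\EE[u_\theta\mid D]\big\|_2\Big)-\EE\big\|\EE[\zeta\mid D,\theta]\big\|_2 .
\end{align}
We bound the three expectations in turn.

\emph{The size of $u_\theta$.} Each point lies in the support of exactly $J$ of the $\phi_p$. A sum of $J$ independent uniform signs has second moment $J$ and fourth moment at most $3J^2$. By H\"older's inequality, its mean absolute value is at least $\sqrt{J/3}$. Hence
\[
\EE\|u_\theta\|_1\ge\frac{2a}M\sqrt{J/3}\ge\sigma .
\]

\emph{Information about $\theta$.} Let $Q_\theta$ be the law, given $\theta$, of the $N$ pairs of an active domain. Let $Q_0$ be the law of $N$ independent pairs with marginal $\mu$ and constant regression function $-\bar a$. Let $\mathbf A,\mathbf A'$ be independent tuples drawn given $\theta$. Expanding the square of the likelihood ratio gives
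\[
1+\chi^2(Q_\theta\|Q_0)=\EE_{\mathbf A,\mathbf A'}\Big(1+\frac{4a^2}{1-\bar a^2}\sum_j\langle\psi_{A_j},\psi_{A_j'}\rangle\Big)^N .
\]
The base of the power is an inner product of likelihood ratios, so it is nonnegative. Using $1-\bar a^2\ge3/4$ and \eqref{eq:gram}, we get
\[
1+\chi^2(Q_\theta\|Q_0)\le\EE_{\mathbf A,\mathbf A'}\exp\Big(6\beta\sum_j\one\{A_j=A_j'\}\Big)=\Big(1+\frac2M(e^{6\beta}-1)\Big)^b .
\]
Since $\KL\le\ln(1+\chi^2)$ and $e^{6\beta}-1\le12\beta$, it follows that $\KL(Q_\theta\|Q_0)\le24b\beta/M$. The domains are independent given $\theta$, so the mutual information satisfies $I(\theta;D)\le24Eb\beta/M$.

Let $\bar\theta_p=\EE[\theta_p\mid D]$. Pinsker's inequality and the independence of the $\theta_p$ give $\sum_p\EE\bar\theta_p^2\le2\sum_pI(\theta_p;D)\le2I(\theta;D)$. By orthogonality,
\[
\EE\big\|\EE[u_\theta\mid D]\big\|_2^2=\frac{8a^2}{bqM^2}\sum_p\EE\bar\theta_p^2\le384\,\frac{E\beta}{M^2}\,\sigma^2\le(0.2\,\sigma)^2 .
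\]

\emph{Information about the individual domains.} Fix $\theta$, which selects $bM/2$ hyperplanes. For a selected hyperplane $A$, let $\pi_{i,A}$ be the posterior probability, given the sample of active domain $i$, that this domain chose $A$. Then
\[
\EE[\zeta\mid D,\theta]=\frac{2a}E\sum_{i\le E_1}\sum_{A\text{ selected}}\Big(\pi_{i,A}-\frac2M\Big)\psi_A ,
\]
and the summands for different $i$ are independent and centered.

To bound the variance of $\pi_{i,A}$, also reveal the choices of domain $i$ in the other blocks. This can only increase the variance of the posterior probability. Given those choices, let $p_A$ be the mass function of the domain's sample when it chooses $A$. Let $\bar p$ be the average of these mass functions over the $M/2$ selected hyperplanes of the block. The posterior probability is now $(2/M)p_A/\bar p$, with conditional mean $2/M$ and conditional variance $(4/M^2)\chi^2(p_A\|\bar p)$.

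Changing one hyperplane changes the regression function by $2a$ on a set of mass at most $2/(bq)$. By convexity of $\chi^2$ in its second argument and by \eqref{eq:chi},
\[
\chi^2(p_A\|\bar p)\le\max_{A'}\chi^2(p_A\|p_{A'})\le\Big(1+\frac{8a^2}{(1-a^2)bq}\Big)^N-1\le e^{11\beta}-1\le22\beta .
\]
Thus each $\pi_{i,A}$ has variance at most $88\beta/M^2$. By \eqref{eq:gram},
\[
\EE\big\|\EE[\zeta\mid D,\theta]\big\|_2^2\le\frac{4a^2}E\cdot\frac1{bq}\cdot\frac{bM}2\cdot\frac{88\beta}{M^2}=\frac{176\beta}E\,\sigma^2\le(0.14\,\sigma)^2 .
\]

Substituting the three bounds into \eqref{eq:three} gives $2\,\EE R(F)\ge0.4\sigma-0.14\sigma\ge\sigma/4$. The worst-case regret is at least this prior average, so $\mathfrak M\ge\sigma/8$.

\emph{Random domains.} Given $\theta$, let $\Pi$ produce an active domain with probability $1/2$, and the domain with constant regression function $\bar a\ge m$ otherwise. Then $g_\Pi=u_\theta/2$, so \eqref{eq:three} holds for $R_\Pi$ with $\alpha=1/2$ and $\zeta=0$. Revealing which domains are active shows that the bound on $I(\theta;D)$ still holds. Hence $2\,\EE R_\Pi(F)\ge0.4\sigma$, and $\mathfrak M_{\rm DG}\ge\sigma/8$.
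\end{proof}

\end{document}
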